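# Order-Optimal and Accelerated Convergence of the LS-CD and CD Conjugate Gradient Methods for Nonlinear Ill-Posed Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stopped by the discrepancy principle, the linear conjugate gradient method solves linear ill-posed problems with an error and an iteration count of optimal order. We extend both statements to nonlinear conjugate gradient methods without restarts. The results are local and assume the standard factorization $F'(x)=Q(x)F'(x^\dagger)$ with a Lipschitz factor $Q$. The error has optimal order under source conditions of exponent $0<\nu\le1/2$. This holds for every parameter between zero and the CD value, including the LS-CD hybrid, and for all Wolfe steps that end with a nonpositive slope. If $Q'$ is also Lipschitz, the CD method with small, summable line search errors attains the optimal iteration count. The LS-CD method attains it for $1/3\le\nu\le1/2$ when its steps stop short by a prescribed amount.

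## 1. Introduction

We study the nonlinear least squares problem

$$\min_x f(x)=\tfrac12\|F(x)-b^\varepsilon\|^2,\qquad \|b^\varepsilon-F(x^\dagger)\|\le\varepsilon,\tag{1}$$

where $F$ acts between real Hilbert spaces $X$ and $Y$, $x^\dagger$ is the unknown solution, and $\varepsilon>0$ is the noise level. The derivative $A=F'(x^\dagger)$ need not have a bounded inverse, and $f$ need not be convex.

With $g_k=\nabla f(x_k)$, a conjugate gradient method generates

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}.\tag{2}$$

The conjugate descent (CD) [1], Liu-Storey (LS) [2], and hybrid parameters are

$$\begin{gathered}\beta_k^{\rm CD}=-\frac{\|g_k\|^2}{\langle d_{k-1},g_{k-1}\rangle},\qquad \beta_k^{\rm LS}=-\frac{\langle g_k,g_k-g_{k-1}\rangle}{\langle d_{k-1},g_{k-1}\rangle},\\ \beta_k^{\text{LS-CD}}=\max\{0,\min\{\beta_k^{\rm LS},\beta_k^{\rm CD}\}\}.\end{gathered}\tag{3}$$

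Yang, Luo, and Dai [3] analyzed the hybrid with the one-sided Wolfe search

$$f(x_k)-f(x_{k+1})\ge-\delta\alpha_k\langle g_k,d_k\rangle,\qquad 0\le\omega_k:=\frac{\langle g_{k+1},d_k\rangle}{\langle g_k,d_k\rangle}\le\sigma.\tag{4}$$

The search is called exact if $\omega_k=0$. In that case CD is the Fletcher-Reeves method [4], and LS-CD is the hybrid of Hu and Storey [5].

The theorem of [3] gives $\liminf\|g_k\|=0$ without assuming bounded level sets. Ill-posed problems are a main source of unbounded level sets, but for them a small gradient says little about the error. What one wants to know is how accurate the iterates are, and whether the speed of the linear method survives.

For linear $F$ the answer is classical [6], [7, Chapter 7]. Suppose that

$$x_0-x^\dagger=(A^*A)^\nu v\quad\text{for some }v\in X,\tag{5}$$

and stop at the first index $N$ with $\|F(x_N)-b^\varepsilon\|\le\tau\varepsilon$, where $\tau>1$. Then the linear conjugate gradient method satisfies

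$$\|x_N-x^\dagger\|=O\big(\varepsilon^{2\nu/(2\nu+1)}\big),\qquad N=O\big(\varepsilon^{-1/(2\nu+1)}\big).\tag{6}$$

In the worst case no method improves the first exponent, and no Krylov subspace method with this stopping rule improves the second. The proofs use orthogonal polynomials, a structure that is lost under nonlinearity, inexact steps, or truncation of $\beta_k$.

For nonlinear $F$, Hanke, Neubauer, and Scherzer [8] obtained the error in (6) for the Landweber iteration. They assumed a factorization $F'(x)=Q(x)A$, $\nu\le1/2$, and small $\|v\|$, and their bound on $N$ is the square of that in (6). For steepest descent, see the convergence theorem [9] and the exact-data rate [10]. Optimal errors are known for several Newton-type methods [11, 12]. Regularizing properties are known for Newton-CG [13] and for two-point gradient methods [14, 15].

For (2), the evidence on speed is mostly negative. The Fletcher-Reeves method can jam [16]. On general strongly convex functions, classical formulas can do no better than steepest descent [17, 18], and even minimization over the plane of the gradient and the previous step is not accelerated [19]. We know of no published proof of either half of (6) for an unrestarted method (2), (3) on nonlinear ill-posed problems.

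We prove both halves for starting points near $x^\dagger$ and $0<\nu\le1/2$. If $Q$ is Lipschitz, the error bound holds for every $\beta_k\in[0,\beta_k^{\rm CD}]$, all steps (4) within a fixed ball, and every $\tau>1$. No smallness of $\|v\|$ is needed. Moreover, $N=O(\varepsilon^{-a/(2\nu+1)})$ with the following exponents, of which $a=1$ is optimal. The last three rows require a Lipschitz $Q'$.

| Parameter | Line search | Exponent $a$ |
|---|---|---|
| any in $[0,\beta_k^{\rm CD}]$ | any satisfying (4) | $2$ |
| LS-CD | exact | $(3-\nu)/2$ |
| LS-CD | $\omega_k=1/(k+8)$ | $\max\{1,\,3(1-\nu)/2\}$ |
| CD | $\omega_k\le1/8$ and $\sum\omega_k$ bounded | $1$ |

Several tools are borrowed. The recurrence for the lengths of the directions is that of [3, 20], and the inner product of direction and error was studied in [21]. Spectral splitting comes from the linear theory [6], and approximate source conditions from [22]. Counting iterations through weighted sums of gradients follows [17].

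Section 2 states the algorithm and the assumptions. Section 3 bounds the error, Section 4 bounds the number of iterations, and Section 5 gives an example.

## 2. Description of Algorithm

Let $F$ be defined on the open ball $B$ with center $x^\dagger$ and radius $R$.

**Algorithm 1.**

*Step 0.* Take $x_0\in B$, $0<\delta<1/2$, $0\le\sigma<1$, and $\tau>1$. Put $k=0$.

*Step 1.* If $\|F(x_k)-b^\varepsilon\|\le\tau\varepsilon$, put $N=k$ and stop.

*Step 2.* Form $d_k$ by (2). For $k\ge1$ use $\beta_k=q_k\beta_k^{\rm CD}$ with any $q_k\in[0,1]$.

*Step 3.* Choose $\alpha_k>0$ such that $x_{k+1}=x_k+\alpha_kd_k$ lies in $B$ and satisfies (4).

*Step 4.* Increase $k$ by one and return to Step 1.

The CD method has $q_k=1$. The LS-CD method has $q_k=\max\{0,\min\{1,1-\langle g_k,g_{k-1}\rangle/\|g_k\|^2\}\}$.

The first assumption below is used throughout, and the second only in Section 4.

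**(H2.1)** $F$ is Fréchet differentiable and $F'(x)=Q(x)A$, where $Q(x)$ is a bounded operator on $Y$, $Q(x^\dagger)=I$, and $\|Q(x)-Q(z)\|\le\|x-z\|/(4R)$ on $B$.

**(H2.2)** $Q$ is Fréchet differentiable and $\|Q'(x)-Q'(z)\|\le\|x-z\|/R^2$ on $B$.

Arbitrary Lipschitz constants take this form after $R$ is decreased. By (H2.1),

$$F(z)-F(x)=\bar QA(z-x),\qquad\|\bar Q-I\|\le\tfrac14,\qquad\|\bar Q-Q(x)\|,\ \|\bar Q-Q(z)\|\le\frac{\|z-x\|}{8R},\tag{7}$$

where $\bar Q$ is the mean of $Q$ on the segment $[x,z]$.

Write $r(x)=F(x)-b^\varepsilon$, so that $\nabla f=A^*Q^*r$, and put

$$\begin{gathered}e_k=x_k-x^\dagger,\quad r_k=r(x_k),\quad\rho_k=\|r_k\|,\quad\Delta_k=\rho_k^2-\rho_{k+1}^2,\quad y_k=g_{k+1}-g_k,\\ G_k=\|g_k\|^2,\quad D_k=-\langle g_k,d_k\rangle,\quad p_k=d_k/D_k,\quad T_k=\|p_k\|^2,\quad t_k=\alpha_kD_k.\end{gathered}$$

The step is $s_k=x_{k+1}-x_k=t_kp_k$. We have $\langle g_k,p_k\rangle=-1$ and $\langle g_{k+1},p_k\rangle=-\omega_k$. We set $q_0=0$, and quantities with index $-1$ are zero.

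The smoothness of $e_0$ and the effective condition number are measured by

$$\Phi(\rho)=\inf_{w\in Y}\max\big\{\|e_0-A^*w\|,\sqrt{\rho\|w\|}\big\},\qquad\kappa=\frac{\|A\|^2\Phi(\varepsilon)^2}{\varepsilon^2}.\tag{8}$$

The function $\Phi\le\|e_0\|$ is nondecreasing, and $\Phi(\rho)^2/\rho$ is nonincreasing. If $e_0\perp\ker A$, then $e_0$ is in the closure of the range of $A^*$, so $\Phi(\rho)\to0$ as $\rho\to0$. Under (5) with $0<\nu\le1/2$,

$$\Phi(\rho)\le\|v\|^{1/(2\nu+1)}\rho^{2\nu/(2\nu+1)}.\tag{9}$$

Indeed, let $P$ be the spectral projector of $A^*A$ for $[0,\lambda]$. Then $\|Pe_0\|\le\lambda^\nu\|v\|$, and $(I-P)e_0=A^*w$ with $\|w\|\le\lambda^{\nu-1/2}\|v\|$. Choosing $\lambda^{\nu+1/2}\|v\|=\rho$ gives (9).

## 3. Order-Optimal Convergence of Algorithm

Fix the constants

$$\gamma=\frac{1-\sigma}{16},\qquad\eta=\min\Big\{\frac\gamma8,\ 1-2\delta,\ \frac{\tau-1}{2\tau}\Big\},\qquad L=3\|A\|^2.$$

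Unless stated otherwise, $C$ denotes constants that depend only on $\delta,\sigma,\tau$.

**Lemma 2.** *As long as the gradients are nonzero, $D_k=G_k/\mu_k>0$, where $\mu_k=1/(1+q_k\omega_{k-1})$. With $\theta_k=q_k\mu_k\in[0,1]$,*

$$p_k=\theta_kp_{k-1}-\frac{g_k}{D_k},\qquad T_k\le\theta_kT_{k-1}+\frac{3/2-4\gamma}{D_k}.\tag{10}$$

*Proof.* We have $d_k=q_kG_kp_{k-1}-g_k$. The inner product with $g_k$ gives $D_k$, and the formula for $p_k$ follows. Since $\theta_k\omega_{k-1}=1-\mu_k$, squaring gives $T_k=\theta_k^2T_{k-1}+(2-\mu_k)/D_k$. Finally, $\mu_k\ge1/(1+\sigma)\ge1/2+4\gamma$. □

Thus $p_k=-\sum_{j\le k}c_{kj}g_j$ with $c_{kj}=\theta_{j+1}\cdots\theta_k/D_j\ge0$. The sums $\chi_k=\sum_jc_{kj}$ and $\Xi_k=\sum_jc_{kj}\rho_j^2$ satisfy

$$\chi_k=\mu_k\Big(q_k\chi_{k-1}+\frac1{G_k}\Big),\qquad\Xi_k=\theta_k\Xi_{k-1}+\frac{\rho_k^2}{D_k},\qquad\chi_k\le\frac{\Xi_k}{\rho_k^2}.\tag{11}$$

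**Lemma 3.** *Assume (H2.1) and $\rho_k\ge\varepsilon$. Then $g_k=A^*Ae_k+A^*\xi_k$, and*

$$\|\xi_k\|\le\varepsilon+\frac{\|e_k\|\rho_k}{R},\qquad\langle g_k,e_k\rangle\ge\Big(1-\frac\varepsilon{\rho_k}-\frac{\|e_k\|}R\Big)\rho_k^2.\tag{12}$$

*Proof.* Apply (7) to $[x^\dagger,x_k]$. It gives $\|r_k-\bar QAe_k\|\le\varepsilon$ and $\|Ae_k\|\le\frac43(\rho_k+\varepsilon)\le\frac83\rho_k$. Hence both $Ae_k$ and $Q(x_k)Ae_k$ lie within $\varepsilon+\|e_k\|\rho_k/(3R)$ of $r_k$. Now use $\xi_k=(Q(x_k)^*-I)r_k+(r_k-Ae_k)$ and $\langle g_k,e_k\rangle=\langle r_k,Q(x_k)Ae_k\rangle$. □

**Lemma 4.** *Assume (H2.1), $g_k\ne0$, and*

$$\|e_k\|+\rho_k^2\|p_k\|\le\eta R.\tag{13}$$

*Then Step 3 can be carried out with any prescribed $\omega_k\in[0,\sigma]$. Every step allowed in Step 3 satisfies*

$$(1-\eta)t_k\le\Delta_k,\qquad\tfrac{1-\sigma}4t_k\le\|As_k\|^2\le\tfrac94t_k,\tag{14}$$

$$\|s_k\|\le\tfrac43\eta R,\qquad\rho_k\|s_k\|\le\tfrac13R\sqrt{t_k},\qquad\|y_k\|^2\le Lt_k.\tag{15}$$

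*Proof.* Let $s=tp_k$ with $t>0$, and suppose that $z=x_k+s\in B$ and $\|r(z)\|\le\rho_k$. Put $\omega=-\langle\nabla f(z),p_k\rangle$ and $h=r(z)-r_k=\bar QAs$. Then $\|As\|\le\frac83\rho_k$, and

$$\langle r_k,Q(x_k)As\rangle=-t,\qquad\langle r(z),Q(z)As\rangle=-\omega t.$$

By (7) and (13), replacing $Q(x_k)$ or $Q(z)$ by $\bar Q$ changes each left side by at most $\eta t/3$. Adding and subtracting, we get

$$\big|\rho_k^2-\|r(z)\|^2-(1+\omega)t\big|\le\eta t,\qquad\big|\|h\|^2-(1-\omega)t\big|\le\eta t.\tag{16}$$

The points with $0\le t\le2\rho_k^2$ lie in $B$. If the slope of $f$ were negative at all of them, (16) would give $\rho_k^2\ge2(1-\eta)\rho_k^2$, which is false. So the slope has a first zero, and up to that point $\omega$ takes every value in $[0,\sigma]$. The decrease of $f$ at these points is at least $(1-\eta)t/2\ge\delta t$. This proves existence.

For an allowed step, (14) follows from (16) and (7). In particular $t_k\le\frac43\rho_k^2$, which with (13) gives the first two bounds in (15). Finally,

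$$\|y_k\|\le\|A\|\Big(\frac54\|h\|+\frac{\rho_k\|s_k\|}{4R}\Big)\le\frac32\|A\|\sqrt{t_k}.\qquad\square$$

The next lemma controls the accumulated direction by the current error. Put $\Sigma_k=\sum_{j<k}\Delta_jT_j$.

**Lemma 5.** *Let $\Gamma\ge1$. Suppose that (14) holds at all indices $j<k$ and that $\Gamma\langle g_j,e_j\rangle\ge(3/2-3\gamma)\rho_j^2>0$ for $j\le k$. Then*

$$\rho_k^2T_k+\gamma\Xi_k\le\Gamma\|e_k\|\sqrt{T_k}+\Gamma'\Sigma_k,\qquad\Gamma'=\frac\Gamma{1-\eta}-1.\tag{17}$$

*Proof.* Let $W_j=\rho_j^2T_j+\gamma\Xi_j+\Gamma\langle p_j,e_j\rangle$. By (10),

$$\langle p_j,e_j\rangle=\theta_j\big(\langle p_{j-1},e_{j-1}\rangle+t_{j-1}T_{j-1}\big)-\langle g_j,e_j\rangle/D_j.$$

Insert this, (10), and (11) into $W_j$. By hypothesis, the terms with denominator $D_j$ have a nonpositive sum. Hence $W_0\le0$ and

$$W_j\le\theta_j\big(W_{j-1}+(\Gamma t_{j-1}-\Delta_{j-1})T_{j-1}\big)\le\theta_j\big(W_{j-1}+\Gamma'\Delta_{j-1}T_{j-1}\big).$$

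Since $0\le\theta_j\le1$, induction gives $W_k\le\Gamma'\Sigma_k$, which implies (17). □

**Theorem 6.** *There is $c_0>0$, depending only on $\delta,\sigma,\tau$, with the following property. If (H2.1) holds and $\|e_0\|\le c_0R$, then Algorithm 1 is well defined, and every run satisfies*

$$\|x_N-x^\dagger\|\le C\Phi(\varepsilon),\qquad N\le C\kappa.\tag{18}$$

*For every $k<N$, condition (13) holds, and*

$$\|e_k\|+\rho_k^2\|p_k\|\le C\Phi(\rho_k),\qquad\chi_k\le C\Phi(\rho_k)^2/\rho_k^4.\tag{19}$$

*Proof.* If $e_0=0$, then $N=0$. Otherwise fix $w\in Y$ and define

$$\varphi(s)=\min\Big\{\|e_0\|,\ \max\big\{\|e_0-A^*w\|,\sqrt{s\|w\|}\big\}\Big\},\qquad\varphi_j=\varphi(\rho_j).$$

The function $\varphi$ is positive and nondecreasing, and $\varphi(s)^2/s$ is nonincreasing. It suffices to prove the bounds with $\varphi$ in place of $\Phi$, because the iterates do not depend on $w$ and the infimum of $\varphi$ over $w$ is $\Phi$.

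*Part 1: two sums.* Let $0<\rho\le\rho_{k-1}$. Since $\Delta_j\le2\rho_j(\rho_j-\rho_{j+1})$, every nonincreasing $\psi\ge0$ satisfies

$$\sum_{j<k}\frac{\Delta_j\psi(\rho_j)}{\rho_j}\le2\int_{\rho_k}^\infty\psi(\max\{s,\rho\})\,ds.$$

We also have

$$\int_\rho^\infty\frac{\varphi^2}{s^3}\,ds\le\frac{\varphi(\rho)^2}{\rho^2},\qquad\int_\rho^\infty\frac{\varphi^3}{s^2}\,ds\le4\|e_0\|\frac{\varphi(\rho)^2}\rho.$$

The first bound follows from the monotonicity of $\varphi^2/s$. For the second, note that $\varphi$ is constant on at most two intervals, each of which contributes at most $\|e_0\|\varphi(\rho)^2/\rho$. On the remaining interval $\varphi^3/s^2=2\varphi'\cdot\varphi^2/s$, so its contribution is at most twice that amount. Consequently,

$$\sum_{j<k}\frac{\Delta_j\varphi_j^2}{\rho_j^4}\le\frac{4\varphi(\rho)^2}{\rho^2},\qquad\sum_{j<k}\frac{\Delta_j\varphi_j^3}{\rho_j^3}\le\frac{10\|e_0\|\varphi(\rho)^2}\rho.\tag{20}$$

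When $\rho=\rho_k$, the factor $4$ in (20) can be replaced by $2$.

*Part 2: residuals well above the noise level.* Constants $M\ge6$ and $\tau_1>\max\{\tau,4/\gamma\}$ will be fixed below. We require $(1+1/\gamma)Mc_0\le\eta$. Put $\bar\rho=\tau_1\varepsilon$, and let $k_1$ be the first index with $\rho_{k_1}<\bar\rho$, for the moment possibly infinite. We claim that

$$\|e_k\|\le M\varphi(\max\{\rho_k,\bar\rho\})\qquad(k\le k_1),\tag{21}$$

$$\rho_k^2\|p_k\|\le\frac{M\varphi_k}\gamma,\qquad\Xi_k\le\frac{M^2\varphi_k^2}{\gamma^3\rho_k^2}\qquad(k<k_1).\tag{22}$$

Let $k\le k_1$, and assume both claims at all earlier indices. At those indices (13) holds, so Lemma 4 applies and $t_j\le2\Delta_j$.

To prove (21), put $\rho=\max\{\rho_k,\bar\rho\}$, $E=M\varphi(\rho)$, and $\lambda=36\rho^2/E^2$. Let $P$ be the spectral projector of $A^*A$ for $[0,\lambda]$. By (7), $\|Ae_k\|\le\frac83\rho$, so

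$$\|(I-P)e_k\|\le\|Ae_k\|/\sqrt\lambda\le E/2.$$

Next, $\|Pe_0\|\le2\varphi(\rho)=2E/M$. This is clear if $\varphi(\rho)=\|e_0\|$. Otherwise it follows from $\|e_0-A^*w\|\le\varphi(\rho)$ and $\|PA^*w\|\le\sqrt\lambda\,\varphi(\rho)^2/\rho\le\varphi(\rho)$.

Let $z_i=\max_{j\le i}\|Pe_j\|$. For $j\le i<k$, Lemma 3 and the monotonicity of $\varphi(s)/s$ give

$$\frac{\|Pg_j\|}{\rho_j^2}\le\frac{\lambda z_i+\sqrt\lambda\,\varepsilon}{\rho_i^2}+\frac{\sqrt\lambda\,M\varphi_i}{R\rho_i}.$$

Since $e_{i+1}=e_i-t_i\sum_jc_{ij}g_j$, the increment $z_{i+1}-z_i$ is at most $t_i\Xi_i$ times the right side. The discrete Gronwall inequality yields

$$z_k\le\exp(\lambda S_1)\big(z_0+\sqrt\lambda\,(\varepsilon S_1+S_2)\big),$$

where, by (20) and (22),

$$S_1=\sum_{i<k}\frac{t_i\Xi_i}{\rho_i^2}\le\frac{8E^2}{\gamma^3\rho^2},\qquad S_2=\sum_{i<k}\frac{t_i\Xi_iM\varphi_i}{R\rho_i}\le\frac{20Mc_0E^2}{\gamma^3\rho}.$$

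Therefore

$$\|Pe_k\|\le\exp\Big(\frac{288}{\gamma^3}\Big)\Big(\frac2M+\frac{48}{\gamma^3\tau_1}+\frac{120Mc_0}{\gamma^3}\Big)E.$$

Choose $M$ and $\tau_1$ large, and then $c_0$ small, so that this is at most $E/2$. This proves (21). The argument includes $k=0$, where the sums are empty.

Now let $k<k_1$. By (12), $\langle g_j,e_j\rangle\ge(1-\gamma/2)\rho_j^2$ for $j\le k$, and in particular $g_k\ne0$. Lemma 5 applies with $\Gamma=3/2-2\gamma$, for which $\Gamma'\le1/2-\gamma$. By (20) with the factor $2$, we have $\Sigma_k\le2M^2\varphi_k^2/(\gamma\rho_k)^2$. With $U=\rho_k^2\|p_k\|/(M\varphi_k)$, inequality (17) gives

$$U^2+\frac{\gamma\rho_k^2\Xi_k}{M^2\varphi_k^2}\le\frac32U+\frac{1-2\gamma}{\gamma^2}.$$

If $U>1/\gamma$, the right side is less than $U^2$, which is impossible. Hence $U\le1/\gamma$, the right side is at most $1/\gamma^2$, and (22) follows.

*Part 3: residuals near the noise level.* Suppose that $k_1$ is finite. Put $E=M\varphi(\bar\rho)$ and $V_k=E^2+\bar\rho^2\Sigma_k$. By (20)–(22), $\|e_{k_1}\|\le E$ and $V_{k_1}\le CE^2$. We show by induction for $k_1\le k\le N$ that (13) holds at all indices before $k$ and that

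$$V_k\le V_{k_1}\exp\big(C_1(\rho_{k_1}^2-\rho_k^2)/\bar\rho^2\big),\tag{23}$$

where the constant $C_1$ is given by (25) below.

Assume this for $k$. By $t_j\le2\Delta_j$ and the Cauchy-Schwarz inequality,

$$\|e_k\|\le E+2\sum_{k_1\le j<k}\Delta_j\sqrt{T_j}\le E+2\bar\rho\sqrt{\Sigma_k}\le3\sqrt{V_k}\le CE.\tag{24}$$

Since $E\le Mc_0R$, this is at most $\eta R/2$ for small $c_0$.

If $k<N$, then (12) gives $\langle g_j,e_j\rangle\ge\frac{\tau-1}{2\tau}\rho_j^2$ for $j\le k$. Thus $g_k\ne0$, and Lemma 5 applies with $\Gamma=3\tau/(\tau-1)$. By Young's inequality,

$$\tfrac12\rho_k^2T_k+\gamma\Xi_k\le\frac{\Gamma^2\|e_k\|^2}{2\rho_k^2}+2\Gamma\Sigma_k.$$

Using $\rho_k\ge\bar\rho/\tau_1$ and $\|e_k\|^2\le9V_k$, we obtain

$$\bar\rho^4T_k+\bar\rho^2\Xi_k\le C_1V_k,\tag{25}$$

with $C_1$ depending only on $\gamma,\tau,\tau_1$. For small $c_0$ this gives (13) at $k$. It also gives $V_{k+1}\le(1+C_1\Delta_k/\bar\rho^2)V_k$, which completes the induction.

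Since $E\le M\sqrt{\tau_1}\,\varphi(\varepsilon)$, the bounds (21)–(25) prove (19). They also prove the error bound, provided that $N$ is finite.

*Part 4: termination.* By (14), $(1-\sigma)t_j/4\le\|A\|^2t_j^2T_j$. Hence

$$1\le C\|A\|^2\Delta_jT_j\qquad(j<N).\tag{26}$$

Summing, and using (19) and (20) with $\rho=\varepsilon$, we get $N\le C\|A\|^2\varphi(\varepsilon)^2/\varepsilon^2$. □

The properties of $\Phi$ now give the following.

**Corollary 7.** *Under the hypotheses of Theorem 6, $x_N\to x^\dagger$ as $\varepsilon\to0$ whenever $e_0\perp\ker A$. If (5) holds with $0<\nu\le1/2$, then*

$$\|x_N-x^\dagger\|\le C\|v\|^{1/(2\nu+1)}\varepsilon^{2\nu/(2\nu+1)},\qquad N\le C\|A\|^2(\|v\|/\varepsilon)^{2/(2\nu+1)}.$$

## 4. Iteration Complexity of Algorithm

Throughout this section, (H2.2) and the hypotheses of Theorem 6 hold, and $N\ge1$. The analysis rests on the quantity

$$J_k=\frac{\langle g_{k+1},g_k\rangle}{t_k}.$$

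For the CD method with exact searches on a convex quadratic, $J_k$ is constant, whatever the initial descent direction. We show that it increases only slowly in the nonlinear case. Write $J_k^+=\max\{J_k,0\}$, $\zeta_0=0$, and $\zeta_k=5(\|s_k\|+\|s_{k-1}\|)/R$ for $k\ge1$. By (15), $\zeta_k\le1/8$.

**Lemma 8.** *For $1\le k<N$,*

$$|\langle y_k,s_{k-1}\rangle-\langle y_{k-1},s_k\rangle|\le\zeta_k\sqrt{t_kt_{k-1}}.\tag{27}$$

*Proof.* Write $s=s_k$, $s'=s_{k-1}$, and $\ell=\|s\|+\|s'\|$. Since second derivatives are symmetric, the two inner products are the means of

$$H(z)=\langle Q(z)As,Q(z)As'\rangle+\langle r(z),F''(z)[s,s']\rangle$$

over $[x_k,x_{k+1}]$ and $[x_{k-1},x_k]$, respectively. Take $z$ in the first segment and $z'$ in the second. The first terms of $H(z)$ and $H(z')$ differ by at most $\frac{5\ell}{8R}\|As\|\|As'\|$.

Since $F''[s,s']=Q'[s]As'=Q'[s']As$, we have

$$\|F''(z')[s,s']\|\le\frac1{4R}\min\{\|s\|\|As'\|,\ \|s'\|\|As\|\}.$$

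Also $\|r(z)-r(z')\|\le\frac54(\|As\|+\|As'\|)$. Hence

$$|\langle r(z)-r(z'),F''(z')[s,s']\rangle|\le\frac{5\ell}{16R}\|As\|\|As'\|.$$

Finally, $\|r(z)\|\le\rho_k+\frac54\|As\|\le4\rho_k$. So (H2.2), (14), and (15) give

$$|\langle r(z),(F''(z)-F''(z'))[s,s']\rangle|\le\frac{4\ell}{R^2}\rho_k\|s\|\|As'\|\le\frac{2\ell}R\sqrt{t_kt_{k-1}}.$$

Add the three bounds and use $\|As\|\|As'\|\le\frac94\sqrt{t_kt_{k-1}}$. □

**Lemma 9.** *For $k<N$,*

$$G_k+G_{k+1}\le(L+2J_k)t_k.\tag{28}$$

*Moreover, $J_0=\omega_0G_0/t_0$, and for $1\le k<N$,*

$$J_k\le\Big(\frac{\omega_k}{\mu_k}-q_k\omega_{k-1}\Big)\frac{G_k}{t_k}+q_k\mu_k\Big(J_{k-1}-(1-q_k+q_k\omega_{k-1})\frac{G_k}{t_{k-1}}\Big)+\frac{q_k\zeta_kG_k}{\sqrt{t_kt_{k-1}}}.\tag{29}$$

*Proof.* Expanding $\|y_k\|^2\le Lt_k$ gives (28), and $p_0=-g_0/G_0$ gives $J_0$. Take the inner product of $p_k=\mu_k(q_kp_{k-1}-g_k/G_k)$ first with $g_{k+1}$ and then with $y_{k-1}$. This gives

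$$\frac{t_kJ_k}{G_k}=\frac{\omega_k}{\mu_k}-q_k\omega_{k-1}+q_k\langle y_k,p_{k-1}\rangle,$$

$$\langle y_{k-1},p_k\rangle=\mu_k\Big(q_k(1-\omega_{k-1})-1+\frac{t_{k-1}J_{k-1}}{G_k}\Big).$$

Dividing (27) by $t_kt_{k-1}$ gives

$$\frac{\langle y_k,p_{k-1}\rangle}{t_k}\le\frac{\langle y_{k-1},p_k\rangle}{t_{k-1}}+\frac{\zeta_k}{\sqrt{t_kt_{k-1}}}.$$

Substitution yields (29). □

We group the iterations by the size of the residual. For $n\ge0$ put

$$\varepsilon_n=2^n\varepsilon,\qquad K_n=\{k<N:\varepsilon_n<\rho_k\le2\varepsilon_n\},\qquad\kappa_n=\frac{\|A\|^2\Phi(\varepsilon_n)^2}{\varepsilon_n^2}.$$

The sets $K_n$ are intervals of integers and partition $\{0,\dots,N-1\}$. By (14) and (19),

$$\sum_{k\in K_n}t_k\le8\varepsilon_n^2,\qquad\sum_{k\in K_n}\|s_k\|\le C\Phi(\varepsilon_n),\qquad L\varepsilon_n^2\chi_k\le C\kappa_n\quad(k\in K_n).\tag{30}$$

The monotonicity of $\Phi(\rho)^2/\rho$ gives

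$$\Phi(\varepsilon_n)\le2^{n/2}\Phi(\varepsilon),\qquad\kappa_n\le2^{-n}\kappa.\tag{31}$$

If $K_n$ is nonempty, then $1\le C\kappa_n$ by (19) and (26). So any bounded number of indices of $K_n$ can be absorbed in a term $C\sqrt{\kappa_n}$.

**Theorem 10.** *Assume (H2.1), (H2.2), and $\|e_0\|\le c_0R$. Let $\beta_k=\beta_k^{\rm CD}$, $\omega_k\le1/8$, and $\sum_k\omega_k\le\Omega$. Then, with $C$ depending also on $\Omega$,*

$$N\le C\sqrt\kappa\,\exp\Big(\frac CR\int_\varepsilon^{2\rho_0}\frac{\Phi(s)}s\,ds\Big).\tag{32}$$

*Proof.* Let $M_k=L+2J_k^+$. By (28), $G_k\le M_kt_k$ and $G_k\le M_{k-1}t_{k-1}$. The formula for $J_0$ gives $M_0\le2L$. With $q_k=1$, inequality (29) gives

$$M_k\le M_{k-1}+4\omega_kM_k+2\zeta_k\sqrt{M_kM_{k-1}}.$$

Thus either $M_k\le M_{k-1}$ or $(1-4\omega_k-2\zeta_k)M_k\le M_{k-1}$. Since $4\omega_k+2\zeta_k\le3/4$, both cases imply $M_k\le M_{k-1}\exp(8\omega_k+4\zeta_k)$. Therefore

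$$G_k\le\Lambda Lt_k\quad(k<N),\qquad\Lambda=2\exp\Big(8\Omega+4\sum_{k<N}\zeta_k\Big).$$

By (30),

$$\sum_{k<N}\zeta_k\le\frac CR\sum_{n:\,\varepsilon_n<\rho_0}\Phi(\varepsilon_n)\le\frac CR\int_\varepsilon^{2\rho_0}\frac{\Phi(s)}s\,ds.$$

By (11), $\chi_k\ge\exp(-\Omega)\sum_{j\le k}1/G_j$. Apply this at the last index of $K_n$ and use (30). We obtain

$$|K_n|^2\le\sum_{j\in K_n}G_j\sum_{j\in K_n}\frac1{G_j}\le C\Lambda\kappa_n.$$

Taking square roots and summing by means of (31) proves (32). □

For the hybrid, truncation prevents jamming but can discard the accumulated direction. Steps that stop short push $J_k$ downward, and no truncation occurs while $J_k\le0$. This is the source of the second bound below.

**Theorem 11.** *Assume (H2.1), (H2.2), and $\|e_0\|\le c_0R$. Let $\beta_k=\beta_k^{\text{LS-CD}}$ and $Z=\Phi(\varepsilon)/R$.*

*(i) If $\omega_k=0$ for all $k$, then $N\le C\big(\kappa^{1/2}+\kappa^{3/4}Z^{1/4}\big)$.*

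*(ii) If $\sigma\ge1/8$ and $\omega_k=1/(k+8)$ for all $k$, then $N\le C\big(\kappa^{1/2}+\kappa^{3/4}Z^{3/4}\big)$.*

*Proof.* Such steps exist by Theorem 6 and Lemma 4.

*Part 1: the recurrence.* For $k\ge1$, the definition of $q_k$ gives

$$(1-q_k)G_k=\min\{t_{k-1}J_{k-1}^+,G_k\},\qquad q_k\Big(J_{k-1}-\frac{(1-q_k)G_k}{t_{k-1}}\Big)=\min\{J_{k-1},0\}.$$

It also gives $q_kG_k\le|\langle g_k,y_{k-1}\rangle|\le\sqrt{LG_kt_{k-1}}$. With $m=G_k/t_k$, Lemma 9 therefore yields

$$m\le L+4\omega_km+2\zeta_k\sqrt{Lm}\le L+\tfrac12m+\tfrac14\sqrt{Lm}.$$

This is also true for $k=0$. Hence $G_k\le4Lt_k$ for all $k<N$.

Fix $n$, and let $K$ be the set $K_n\cap[\lfloor N/2\rfloor,N)$ with its first element removed. Normalize by

$$u_k=\frac{t_k}{\varepsilon_n^2},\qquad\hat G_k=\frac{G_k}{L\varepsilon_n^2},\qquad\hat J_k=\frac{J_k}L,\qquad\hat\chi_k=L\varepsilon_n^2\chi_k,\qquad\pi_k=u_k\hat J_k^+.$$

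Let $Z_n=\Phi(\varepsilon_n)/R$ in case (i), and $Z_n=\Phi(\varepsilon_n)/R+1/N$ in case (ii). By (30),

$$\sum_{K_n}u_k\le8,\qquad\sum_K\zeta_k\le CZ_n,$$

and for $k\in K$ we have $\hat G_k\le4u_k$, $\hat\chi_k\le C\kappa_n$, and $\omega_k\le2Z_n$.

Both line searches satisfy $\omega_k=\omega_{k-1}(1-\omega_k)$. It follows that $\omega_k/\mu_k-q_k\omega_{k-1}=\omega_k(1-q_k)$ and $\mu_k\omega_{k-1}\ge\omega_k$. Moreover, $\mu_k=1-\omega_k$ when $q_k=1$. So (29) gives

$$\hat J_k\le\omega_k\frac{\min\{\pi_{k-1},\hat G_k\}}{u_k}+(1-\omega_k)\min\{\hat J_{k-1},0\}-\omega_kq_k^2\frac{\hat G_k}{u_{k-1}}+2\zeta_k.\tag{33}$$

In particular, $\pi_k\le\omega_k\min\{\pi_{k-1},\hat G_k\}+2\zeta_ku_k$. Bound the first term by $64Z_n$ at the first index of $K$, and by $\pi_{k-1}/8$ at the other indices. Taking square roots and summing, we get

$$\sum_K\sqrt{\pi_k}\le C\sqrt{Z_n}.\tag{34}$$

*Part 2: the effect of truncation.* Call $k\in K$ a break if $\pi_k\hat\chi_k>1/2$. By (34), there are at most $C\sqrt{\kappa_nZ_n}$ breaks. If $k$ is not a break and $k+1\in K$, then (11) and $1-q_{k+1}\le\pi_k/\hat G_{k+1}$ give

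$$\hat\chi_{k+1}\ge\mu_{k+1}\Big(\hat\chi_k+\frac1{2\hat G_{k+1}}\Big).$$

We always have $\hat\chi_k\ge\mu_k/\hat G_k$. Since $\omega_{k-1}\le2/N$ on $K$, also $\prod_K\mu_k\ge\exp(-2)$. Hence $\sum1/\hat G_k\le C\kappa_n$ on every subinterval of $K$ that has no break before its last index. Cutting $K$ at the breaks gives

$$\sum_K\frac1{\hat G_k}\le C\kappa_n\big(1+\sqrt{\kappa_nZ_n}\big).\tag{35}$$

As $\sum_K\hat G_k\le32$, the Cauchy-Schwarz inequality gives

$$|K|\le C\big(\kappa_n^{1/2}+\kappa_n^{3/4}Z_n^{1/4}\big).$$

The sets $K$, together with the removed elements, contain at least $N/2$ indices in total. Summing by means of (31) proves (i).

*Part 3: the effect of stopping short.* Consider case (ii). The indices of $K$ after the last one with $J_k>0$ contain no break. By Part 2, there are at most $C\sqrt{\kappa_n}$ of them. If $J_k\le0$ throughout $K$, this accounts for all of $K$.

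Otherwise let $k^*$ be that last index. Divide the indices $k\le k^*$ with $k-1\in K$ into three types:

- (a) $J_{k-1}\le0$;
- (b) $J_{k-1}>0$ and $J_k>0$;
- (c) $J_{k-1}>0$ and $J_k\le0$.

Each index of type (c) is followed by one of type (a), so it suffices to count the first two types.

For type (a) we have $q_k=1$ and $\pi_{k-1}=0$, and (33) reads

$$\frac{\hat G_k}{u_{k-1}}\le(k+7)\hat J_{k-1}-(k+8)\hat J_k+2(k+8)\zeta_k.$$

A maximal string $i,\dots,j$ of such indices has $\hat J_{i-1}\le0<\hat J_j$. Telescoping over each string gives $\sum_{\rm(a)}\hat G_k/u_{k-1}\le CNZ_n$. By the Cauchy-Schwarz inequality,

$$\sum_{\rm(a)}\sqrt{\hat G_k}\le C\sqrt{NZ_n}.\tag{36}$$

For type (b) with $q_k<1/2$, we have $\hat G_k\le2\pi_{k-1}$. For type (b) with $q_k\ge1/2$, inequality (33), $u_k\ge\hat G_k/4$, and $1/\omega_k\le8N$ give

$$\hat G_k\le\frac{16\pi_{k-1}u_{k-1}}{\hat G_k}+64N\zeta_ku_{k-1}.$$

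In either case,

$$\hat G_k\le2\pi_{k-1}+4\sqrt{\pi_{k-1}u_{k-1}}+64N\zeta_ku_{k-1}.$$

By (34) and $\sum_K\sqrt{u_k}\le\sqrt{8N}$, we have $\sum_K(\pi_ku_k)^{1/4}\le C(NZ_n)^{1/4}$. Since $NZ_n\ge1$, the bound (36) holds for type (b) as well.

Let $m_n$ be the number of indices of types (a) and (b). Hölder's inequality over these indices, together with (35), gives

$$m_n^3\le\Big(\sum\sqrt{\hat G_k}\Big)^2\sum\frac1{\hat G_k}\le CN\big(\kappa_nZ_n+(\kappa_nZ_n)^{3/2}\big).$$

Since $Z_n=\Phi(\varepsilon_n)/R+1/N\le2$, it follows that

$$|K|\le C\sqrt{\kappa_n}+CN^{1/3}\Big(\kappa_n^{1/3}+\sqrt{\kappa_n\Phi(\varepsilon_n)/R}\Big).$$

Summing by means of (31), we obtain

$$N\le C\sqrt\kappa+CN^{1/3}\big(\kappa^{1/3}+\sqrt{\kappa Z}\big),$$

which implies (ii). □

**Corollary 12.** *Assume (H2.1), (H2.2), $\|e_0\|\le c_0R$, and (5) with $0<\nu\le1/2$. As $\varepsilon\to0$, the bounds on $N$ tabulated in Section 1 hold. In particular, both estimates in (6) hold*

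*(i) for the CD method with the steps of Theorem 10, where $\Omega$ is independent of $\varepsilon$;*

*(ii) for the LS-CD method with the steps of Theorem 11(ii), provided that $\nu\ge1/3$.*

*Proof.* The error bound and the first row of the table are Corollary 7. By (9), $\kappa=O(\varepsilon^{-2/(2\nu+1)})$ and $Z=O(\varepsilon^{2\nu/(2\nu+1)})$. Since $\rho_0\le\frac54\|Ae_0\|+\varepsilon$, the integral in (32) stays bounded. Insert these estimates in Theorems 10 and 11. □

**Remark 13.** Our proof gives a very small $c_0$ and large constants $C$, so the theorems describe orders of convergence only. They count iterations, not the evaluations within a line search. We have not determined whether LS-CD attains the optimal count with exact searches, or for $\nu<1/3$.

## 5. An Example

We check the assumptions for a standard coefficient identification problem; compare [8]. Let $\mathcal O$ be a smooth bounded domain of dimension at most three, and let $X=Y=L^2(\mathcal O)$. Define $F(x)=u(x)$ by

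$$-\Delta u+xu=\psi\ \text{ in }\mathcal O,\qquad u=u_D\ \text{ on }\partial\mathcal O,$$

with $\psi\in L^2$ and $u_D\in H^2$. Suppose that $x^\dagger\ge0$ and that $u(x^\dagger)$ is bounded below by a positive constant.

The operator $\mathcal L_x=-\Delta+x:H^2\cap H_0^1\to L^2$ is affine in $x$ and invertible near $x^\dagger$. The adjoint derivative $F'(x)^*w=-u(x)\mathcal L_x^{-1}w$ is compact and injective, so the problem is ill-posed. The factorization $F'(x)=Q(x)A$ holds with

$$Q(x)^*w=\mathcal L_{x^\dagger}\Big(\frac{u(x)}{u(x^\dagger)}\,\mathcal L_x^{-1}w\Big).$$

Since $H^2(\mathcal O)$ is an algebra, $Q$ is analytic near $x^\dagger$. Thus (H2.1) and (H2.2) hold on a small ball.

Now take $x_0$ close enough to $x^\dagger$, with $x_0-x^\dagger$ in the range of $A^*$; this is (5) with $\nu=1/2$. Both methods of Corollary 12 then recover the coefficient with error $O(\varepsilon^{1/2})$ in $O(\varepsilon^{-1/2})$ iterations, whereas the Landweber bound is $O(\varepsilon^{-1})$.
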